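# Horizon-Independent Optimal Prediction with Log-Loss in Higher Dimensions: Complex Regression and a Cubic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential prediction under logarithmic loss. Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski (2013) found that just three types of one-dimensional exponential family have a minimax strategy that ignores the time horizon. We show that this scarcity does not survive in higher dimensions.

For Gaussian linear regression with observed Gamma-distributed weights, we determine all horizon-independent models. The coefficients that several weights share must enter *complex*-linearly. In particular, regression with $q$ outputs, equal shapes and an arbitrary connected design is horizon-independent exactly when $q=2$. These families are not products and have no transitive symmetry group. A conjugate construction yields pairwise inequivalent $d$-dimensional families with the same properties, indexed by $d^3/27-O(d^2)$ real parameters.

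## 1. Introduction

A forecaster sees outcomes $x_1,x_2,\ldots$ in turn, announces a density for each one, and pays its negative logarithm. Regret compares the total loss with that of the best member of a statistical model. At a known horizon, the worst-case regret is minimized by normalized maximum likelihood (Shtarkov, 1987). When its normalizer diverges, one conditions on a few initial outcomes and obtains the conditional version, CNML (Grünwald, 2007, Chapter 11). The sequential version, SNML (Rissanen and Roos, 2007), treats each round as the final one and so needs no horizon.

We call a model *horizon-independent* if these two strategies agree. For regular models, Hedayati and Bartlett (2012) showed that this amounts to exchangeability of SNML, and that both strategies are then Bayesian with Jeffreys prior. Bartlett et al. (2013) proved that the only one-dimensional exponential families of this kind are the Gaussian, Gamma and Tweedie $3/2$ families. In higher dimensions they knew only products and the Gaussian model with unknown mean and scale.

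Invariance explains most of these examples. A transitive symmetry group makes the relevant integrals constant, as it does in the work of Liang and Barron (2004) on expected regret. Among the examples above that are not products, only the one-dimensional Tweedie family lacks such a group. One might therefore hope for a classification in which every family is assembled from symmetric pieces and a few exceptions.

We rule this out with two results.

- **Theorem 6** classifies the horizon-independent Gaussian regression models with Gamma weights, in every dimension. The models are real, yet horizon independence forces a complex structure on them. Conversely, every complex design qualifies when the shapes are equal. This gives an indecomposable example without transitive symmetry for every 2-connected graph.
- **Theorem 8** is a lower bound for any classification. Even after discarding products and families with transitive symmetry, a list for dimension $d$ must contain a set of inequivalent families with $d^3/27-O(d^2)$ real parameters.

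The closest later work is by Harremoës (2018). He showed that CNML is Bayesian precisely when the conjugate family has an exact renormalized saddlepoint approximation. He proposed taking conjugates of reproductive families whenever these conjugates exist, and judged a full catalogue to be out of reach. Reproductive combinations of Gamma and Gaussian variables go back to Barndorff-Nielsen and Blæsild (1988). Theorem 8 follows Harremoës's proposal, and what it adds is the existence of the conjugates and the proof that they are distinct and asymmetric. Theorem 6 needs a different mechanism, since its models are Gamma–Gaussian combinations for every design, whereas most designs are horizon-dependent.

Section 2 fixes notation. Section 3 states the results and proves the classification from three lemmas. Section 4 discusses what remains open, and the appendix contains the remaining proofs.

## 2. Set-Up

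Our experts are the i.i.d. sources of a *regular exponential family*
$$
p_\theta(x)=h_0(x)\,e^{\langle\theta,T(x)\rangle-A(\theta)}.
$$
The representation is minimal, $h_0>0$, and $\theta$ ranges over the whole natural parameter space, which is open in $\mathbb R^d$.

Put $S_n(x^n)=\sup_\theta p_\theta(x^n)$. An integer $m\ge1$ is *admissible* if $\int S_n(x^n)\,dx_{m+1}^n<\infty$ for all $x^m$ and all $n\ge m$. For admissible $m$, the strategy
$$
p^{(n)}_{\rm cnml}(x_{m+1}^n\mid x^m)=\frac{S_n(x^n)}{\int S_n(x^m,y^{n-m})\,dy^{n-m}}
$$
minimizes the worst case of the conditional regret $\ln S_n(x^n)-\ln p(x_{m+1}^n\mid x^m)$. SNML uses the one-step normalizers
$$
Z_n(x^n)=\frac{1}{S_n(x^n)}\int S_{n+1}(x^n,x)\,dx,
$$
and its joint density is
$$
p_{\rm snml}(x_{m+1}^n\mid x^m)=\frac{S_n(x^n)}{S_m(x^m)\prod_{i=m}^{n-1}Z_i(x^i)}. \tag{1}
$$
The family is *horizon-independent* if the two densities agree for all $x^m$ and all $n>m$. SNML is *exchangeable* if (1) is always symmetric in $x_{m+1},\dots,x_n$.

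**Lemma 1.**

(a) *If $Z_n$ is a finite constant for every $n\ge m$, then $m$ is admissible and the family is horizon-independent. The minimax conditional regret is $\ln S_m(x^m)+\sum_{i=m}^{n-1}\ln Z_i$.*

(b) *Suppose that SNML is exchangeable, or that it agrees with CNML for one $x^m$ and one horizon of at least $m+2$. Then $Z_n(x^{n-1},\cdot)$ is almost everywhere constant for some $n>m$ and some $x^{n-1}$.*

**Proof.** Under (a), the density (1) is proportional to $S_n$, which gives all the claims. For (b), exchangeability at horizon $m+2$ says that $Z_{m+1}(x^m,x)=Z_{m+1}(x^m,x')$. Agreement at horizon $n+1$ says that $\prod_{i=m}^nZ_i(x^i)$ is almost everywhere constant, and only the last factor involves $x_n$. ∎

Two families are *equivalent* if there is an affine bijection $\Phi$ between their natural parameter spaces such that $A'\circ\Phi-A$ is affine. This covers one-to-one transformations of the data. The convex conjugates $A^*$ and $A'^*$ are then related in the same way on the mean-value spaces.

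A *symmetry* is an equivalence of a family with itself. A family is *indecomposable* if it is not equivalent to a product of two families of positive dimension.

## 3. Main Results

Lemma 2 turns horizon independence into an eigenfunction equation, and Lemmas 3 and 4 solve it. Lemma 5 controls symmetries. We prove Lemma 2 and Theorem 6 here. Each result followed by a sketch is proved in full in the appendix.

### 3.1 Definitions

Let $E=E_1\oplus\cdots\oplus E_N$ be an orthogonal sum of Euclidean spaces, which we call *blocks*. Fix a subspace $\mathcal M\subseteq E$ of dimension $r$ and shapes $a_1,\dots,a_N>0$.

**Definition (weighted regression family).** An outcome is a pair $x=(w,y)\in(0,\infty)^N\times E$. The weights $w_j$ are independent Gamma variables with shapes $a_j$ and unknown rates $\eta_j>0$. Given $w$, the responses are independent, with
$$
y_j\sim\mathcal N(\xi_j,\;w_j^{-1}\mathrm{Id}),\qquad \xi=(\xi_1,\dots,\xi_N)\in\mathcal M\ \text{ unknown}.
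$$

The density is
$$
h(w)\prod_j\eta_j^{a_j}\exp\Big(-w_j\big(\eta_j+\tfrac12|y_j-\xi_j|^2\big)\Big),
\qquad
h(w)=\prod_j\frac{w_j^{a_j-1}}{\Gamma(a_j)}\Big(\frac{w_j}{2\pi}\Big)^{\dim E_j/2}.
$$
This is a regular exponential family of dimension $N+r$. Its statistic consists of $-w$ and the projection of $(w_jy_j)_j$ onto $\mathcal M$. Its natural parameters are $\theta_j=\eta_j+\frac12|\xi_j|^2$ and $\xi$, and
$$
A(\theta,\xi)=-\sum_ja_j\ln\big(\theta_j-\tfrac12|\xi_j|^2\big). \tag{2}
$$

Choose an isometry $V:\mathbb R^r\to E$ with range $\mathcal M$ and components $V_j$. For $t\in(0,\infty)^N$ define
$$
L(t)=\sum_jt_jV_j^\top V_j,\qquad f(t)=\sqrt{\det L(t)}.
$$
By the Cauchy–Binet formula, $f^2$ is a homogeneous polynomial with nonnegative coefficients. Its degree in $t_j$ is $r_j:=\operatorname{rank}V_j$, because
$$
f(t+se_j)^2=f(t)^2\det\big(\mathrm{Id}+sV_jL(t)^{-1}V_j^\top\big). \tag{3}
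$$
We write $t^v=\prod_jt_j^{v_j}$ for real exponents $v$. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Definition (connected).** For $J\subseteq\{1,\dots,N\}$ let $E_J=\bigoplus_{j\in J}E_j$. The space $\mathcal M$ *splits along $J$* if $\mathcal M=(\mathcal M\cap E_J)\oplus(\mathcal M\cap E_{J^c})$. It is *connected* if it splits along no nonempty proper subset.

**Definition (private and shared parts).** The *private part* of block $j$ is $\mathcal M\cap E_j$, and $k_j$ is its dimension. The *shared part* $\mathcal M_0$ is the orthogonal complement in $\mathcal M$ of all private parts. Its projection to $E_j$ is denoted $F_j$.

Let $f_0$ be the function $f$ belonging to $\mathcal M_0$. Since $F_j$ is orthogonal to $\mathcal M\cap E_j$, we have
$$
f(t)=t^{k/2}f_0(t). \tag{4}
$$
No variable $t_j$ divides $f_0^2$, because $\mathcal M_0\cap E_j=\{0\}$. If $\mathcal M$ is connected and $N\ge2$, then $\mathcal M_0$ is connected and every $F_j$ is nonzero.

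### 3.2 Lemmas that Reduce Horizon Independence to Linear Algebra

Let $B_j\sim\mathrm{Beta}(na_j,a_j)$ be independent, and define
$$
K_ng(t)=\mathbb E\,g(t_1/B_1,\dots,t_N/B_N).
$$
Monomials are eigenfunctions of this operator. If $v_j<na_j$ for all $j$, then $K_nt^v=\lambda_n(v)\,t^v$ with
$$
\lambda_n(v)=\prod_j\frac{\Gamma(na_j-v_j)\,\Gamma((n+1)a_j)}{\Gamma(na_j)\,\Gamma((n+1)a_j-v_j)}. \tag{5}
$$
Otherwise $K_nt^v=\infty$. We also put
$$
\gamma_n=\frac{\kappa_{n+1}}{\kappa_n},\qquad\kappa_n=\prod_j\frac{(na_j/e)^{na_j}}{\Gamma(na_j)}.
$$

**Lemma 2.** *In a weighted regression family, let $t$ be the sum of the weight vectors in $x^n$. Then*
$$
Z_n(x^n)=\gamma_n\,\frac{K_nf(t)}{f(t)}.
$$
*An integer $m\ge1$ is admissible if and only if $ma_j>r_j/2$ for all $j$.*

**Proof.** Let $R_n(u)=\sum_{i\le n}\sum_jw_{ij}|y_{ij}-V_ju|^2$, and let $\hat R_n$ be its minimum over $u\in\mathbb R^r$. Maximizing the likelihood gives
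$$
S_n(x^n)=\phi_n(t)\,e^{-\hat R_n/2}\prod_{i\le n}h(w_i),\qquad
\phi_n(t)=\prod_j\Big(\frac{na_j}{e\,t_j}\Big)^{na_j}.
$$
The quadratic part of $R_n$ is $u^\top L(t)u$, so
$$
\int e^{-R_n(u)/2}\,du=(2\pi)^{r/2}\,\frac{e^{-\hat R_n/2}}{f(t)}. \tag{6}
$$
Append an outcome $(w,y)$ and write (6) for the longer sequence. Multiply it by $\prod_j(w_j/2\pi)^{\dim E_j/2}$ and integrate over $y$. The left side becomes the left side of (6) for $x^n$. Hence
$$
\int\prod_j\Big(\frac{w_j}{2\pi}\Big)^{\dim E_j/2}e^{-\hat R_{n+1}/2}\,dy=\frac{f(t+w)}{f(t)}\,e^{-\hat R_n/2}.
$$
For measurable $g\ge0$, the substitution $B_j=t_j/(t_j+w_j)$ yields
$$
\int\frac{\phi_{n+1}(t+w)}{\phi_n(t)}\,g(t+w)\prod_j\frac{w_j^{a_j-1}}{\Gamma(a_j)}\,dw=\gamma_nK_ng(t). \tag{7}
$$
Together these identities give
$$
\int\frac{S_{n+1}(x^n,(w,y))}{S_n(x^n)}\,g(t+w)\,dw\,dy=\gamma_n\frac{K_n(fg)(t)}{f(t)}.
$$
The choice $g=1$ proves the formula for $Z_n$.

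By iteration, $\int S_n\,dx_{m+1}^n$ is a constant multiple of $S_m\cdot(K_m\cdots K_{n-1}f)/f$. The function $f$ is at most a finite sum of positive multiples of monomials $t^v$ with $v_j\le r_j/2$ for all $j$. For each $j$, it is also at least a positive multiple of a monomial with $v_j=r_j/2$. The admissibility criterion now follows from (5). ∎

From now on $m$ is admissible. The next lemma uses a single round of the game.

**Lemma 3.** *Suppose $K_nf=cf$ for one $n\ge m$ and a constant $c$. Then $f=t^pP(t)$, where $2p$ has nonnegative integer entries and $P$ is a multi-affine polynomial divisible by no variable. Every exponent $v$ occurring in $f$ satisfies $\lambda_n(v)=c$.*

**Proof Sketch.** Rescaling the variables isolates the vertices of the Newton polytope, so each has eigenvalue $c$. All other points of the polytope have smaller eigenvalue, and iterating $K_n$ removes them. An exchange property of stable polynomials then shows that no exponent can vary by two.

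**Lemma 4.** *Suppose that $\mathcal M$ projects onto each block, that all blocks are nonzero, and that $f$ is a multi-affine polynomial. Then each block is a plane. The blocks can be identified isometrically with $\mathbb C$ so that $\mathcal M$ becomes a complex subspace of $\mathbb C^N$.*

**Proof Sketch.** By (3), each $2\times2$ block of the projection onto $\mathcal M$ is a multiple of a rotation or of a reflection. Every cycle of nonzero blocks contains an even number of reflections, so a change of orientations removes them all.

To study equivalences, let $V:\mathbb R^r\to E$ be any injective linear map. Put
$$
Q_j(z)=|V_jz|^2,\qquad \eta_j(s,z)=s_j-Q_j(z),\qquad \Psi=-\sum_ja_j\ln\eta_j, \tag{8}
$$
on the domain $\Omega\subset\mathbb R^N\times\mathbb R^r$ where all $\eta_j>0$. The function (2) has this form. Primes refer to a second map $V'$, with the same $N$, $r$ and shapes.

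**Lemma 5.**

(a) *Let $\Phi:\Omega\to\Omega'$ be an affine bijection such that $\Psi'\circ\Phi-\Psi$ is affine. Then there are a permutation $\sigma$, numbers $c_j>0$ and $U\in GL_r(\mathbb R)$ with*
$$
a_{\sigma(j)}=a_j,\qquad \eta'_{\sigma(j)}\circ\Phi=c_j\eta_j,\qquad Q'_{\sigma(j)}\circ U=c_jQ_j .
$$

(b) *Suppose the range of $V$ is connected, and a regular family has $A$ or $A^*$ equal to $\Psi$ plus a constant. Then the family is indecomposable. Each orbit of its symmetry group lies in finitely many submanifolds of codimension $N-1$.*

**Proof Sketch.** The boundary of $\Omega$ consists of pieces of $N$ irreducible hypersurfaces, which an affine map must permute. Connectedness forces a symmetry that fixes each of them to preserve the ratios $\eta_j/\eta_1$.

### 3.3 Stating and Proving the Classification

**Theorem 6.** *For a weighted regression family with $N\ge2$ and connected $\mathcal M$, the following are equivalent.*

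1. *The family is horizon-independent.*
2. *SNML is exchangeable.*
3. *SNML and CNML agree for one initial sequence and one horizon of at least $m+2$.*
4. *$Z_n$ is constant for one $n\ge m$.*
5. *Each $F_j$ is a plane, these planes can be identified isometrically with $\mathbb C$ so that $\mathcal M_0$ is a complex subspace of $\mathbb C^N$, and $b_j:=(k_j+2)/(2a_j)$ has the same value $b$ for all $j$.*

*When they hold, the optimal strategy is Bayesian with Jeffreys prior. Its regret is $\ln S_m(x^m)+\ln(C_n/C_m)$, where $\rho=\dim_{\mathbb C}\mathcal M_0$ and*
$$
C_n=(n-b)^\rho\prod_j\frac{(na_j/e)^{na_j}}{\Gamma(na_j-k_j/2)}.
$$
*The family is indecomposable, and its symmetry orbits have codimension at least $N-1$.*

**Proof.** We first compute the eigenvalues when $\mathcal M_0$ is complex. Let $W$ be a complex $N\times\rho$ matrix whose orthonormal columns span $\mathcal M_0$. The determinant of a Hermitian matrix, viewed as a real linear map, is the square of its complex determinant. Cauchy–Binet therefore gives
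$$
f_0(t)=\det\big(W^*\operatorname{diag}(t)W\big)=\sum_{|I|=\rho}|\det W_I|^2\prod_{j\in I}t_j,
$$
where $W_I$ consists of the rows indexed by $I$. Call $I$ a *basis* if $\det W_I\neq0$. By (4), the exponents of $f$ are the vectors $k/2+\mathbf 1_I$ with $I$ a basis. By (5),
$$
\lambda_n(k/2+\mathbf 1_I)=\lambda_n(k/2)\prod_{j\in I}\Big(1+\frac1{n-b_j}\Big). \tag{9}
$$
Here $b_j=r_j/(2a_j)<m$.

*5 ⇒ 1.* All bases have $\rho$ elements, so (9) does not depend on $I$. Lemma 2 gives $Z_n=C_{n+1}/C_n$ for every $n\ge m$. Lemma 1(a) then yields horizon independence and the regret formula.

*1 ⇒ 2 and 1 ⇒ 3.* The first holds because CNML is symmetric in the outcomes. The second is immediate.

*2 or 3 ⇒ 4.* By Lemmas 1(b) and 2, for some $n>m$ the ratio $K_nf/f$ is almost everywhere constant on a translate of the positive orthant. This ratio is homogeneous of degree zero, and it is continuous by dominated convergence. It is therefore constant everywhere.

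*4 ⇒ 5.* Lemmas 2 and 3 give $f=t^pP$ with $P$ multi-affine. No variable divides $P^2$ or $f_0^2$, so comparison with (4) shows that $p=k/2$ and $f_0=P$. Lemma 4, applied to $\mathcal M_0\subseteq\bigoplus_jF_j$, provides the complex structure.

By Lemma 3, (9) has the same value for all bases. Fix a basis $I$. Then $\mathcal M_0$ is defined by equations
$$
\xi_j=\sum_{i\in I}\alpha_{ji}\xi_i\qquad(j\notin I).
$$
If $\alpha_{ji}\ne0$, replacing $i$ by $j$ gives another basis, so (9) forces $b_i=b_j$. Thus $\mathcal M_0$ splits along $\{j:b_j=b_1\}$. By connectedness, all $b_j$ are equal.

*The Bayesian strategy.* Write $\xi=Vu$. The Fisher information in $(\eta,u)$ is $\operatorname{diag}(a_j/\eta_j^2)\oplus L(a/\eta)$, where $a/\eta=(a_j/\eta_j)_j$. So Jeffreys prior is proportional to $f(a/\eta)\prod_j\eta_j^{-1}$. Write $f=\sum_vc_vt^v$. By (6), the ratio of the marginal likelihood to $S_n$ is a data-independent multiple of
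$$
\frac1{f(t)}\sum_vc_vt^v\prod_ja_j^{v_j}\Gamma(na_j-v_j).
$$
For every exponent $v=k/2+\mathbf 1_I$, the product equals $(n-b)^{-\rho}\prod_ja_j^{k_j/2}\Gamma(na_j-k_j/2)$. The ratio is thus constant, and the Bayesian strategy is CNML.

The final assertion follows from Lemma 5(b) applied to (2). ∎

**Remark.** Theorem 6 settles all weighted regression families. A general one is a product of connected factors, and $Z_n$ is the product of their normalizers. The step from 2 or 3 to 4 did not use connectedness, so the family is horizon-independent exactly when each factor is. A factor with a single block always qualifies, because its $f$ is a monomial.

**Corollary 7 (two outputs).** *Let $\mathcal D\subseteq\mathbb R^N$, $N\ge2$, be the column space of a design matrix, and suppose it is connected. Regress $q\ge1$ outputs on this design, so that $E_j=\mathbb R^q$ and $\mathcal M=\mathcal D\otimes\mathbb R^q$. The family is horizon-independent if and only if $q=2$ and all shapes are equal.*

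**Proof.** The space $\mathcal M$ is connected, and a connected $\mathcal D$ contains no coordinate axis. Hence $k_j=0$ and $F_j=\mathbb R^q$. For $q=2$ we have $\mathcal M=\mathcal D\otimes\mathbb C$, which is a complex subspace. ∎

**Example (networks).** The vertices of a 2-connected graph have unknown positions in $\mathbb R^q$, with one vertex at the origin. In each round, every edge reports a Gamma-distributed precision, with common shape and its own unknown rate. It also reports a Gaussian measurement of its displacement with that precision. Minimax prediction is horizon-independent when the points lie in the plane, and in no other dimension. For $q=2$, the function $f$ is a multiple of the spanning tree polynomial.

**Example (filter identification).** Let $X_1,\dots,X_N$ be independent circular complex Gaussians with unknown variances. We observe them together with
$$
Y_j=X_j\sum_{l=0}^{\rho-1}u_l\,e^{2\pi\mathrm i jl/N}+\varepsilon_j,\qquad 1\le\rho<N.
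$$
The filter $u\in\mathbb C^\rho$ is unknown. The real and imaginary parts of the noise are independent standard normals.

Set $w_j=|X_j|^2$ and $y_j=Y_j/X_j$. The phases of the $X_j$ are uniform and independent of $(w,y)$, and $(w,y)$ follows a weighted regression family with $a_j=1$ and $k_j=0$. This model is therefore horizon-independent with $m=2$. By Corollary 7 with $q=1$, its analogue with real inputs, real coefficients and a connected real design never is.

### 3.4 A Lower Bound for Any Classification

We now let (8) play the role of $A^*$ instead of $A$. Take positive definite Hermitian $\rho\times\rho$ matrices $H_1,\dots,H_N$ and shapes $a_j>\rho$. Put $Q_j(z)=z^*H_jz$ and expand
$$
D(\eta)=\det\Big(\sum_j\eta_jH_j\Big)=\sum_vd_v\eta^v .
$$
Cauchy–Binet shows that $d_v\ge0$, so the function
$$
\tilde h(w)=\pi^{-\rho}\sum_vd_v\prod_j\frac{w_j^{a_j-v_j-1}}{\Gamma(a_j-v_j)}
$$
is positive on $(0,\infty)^N$. For outcomes $(w,y)$ and parameters $(\eta,\xi)$, both in $(0,\infty)^N\times\mathbb C^\rho$, define
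$$
p_{\eta,\xi}(w,y)=\tilde h(w)\prod_j\eta_j^{a_j}\exp\Big(-\eta_j\big(w_j+Q_j(y-\xi)\big)\Big). \tag{10}
$$

**Theorem 8.** *The densities (10) form a regular exponential family of dimension $d=N+2\rho$. It is horizon-independent with $m=1$, and*
$$
Z_n=\gamma_n\,(1+1/n)^\rho
$$
*for every choice of the $H_j$. It is indecomposable, and its symmetry orbits have codimension at least $N-1$.*

*If $N\ge4$, $\rho\ge2$ and the shapes are fixed and distinct, there is a manifold of tuples $(H_j)$, of dimension $(N-3)(\rho^2-1)$, whose families are pairwise inequivalent. For $\rho=\lfloor d/3\rfloor$ this dimension is $d^3/27-O(d^2)$.*

**Proof Sketch.** The Laplace transform of $\tilde h$ cancels the determinant produced by the Gaussian integral. Lemma 5 reduces equivalence of families to simultaneous congruence of the $H_j$. Fixing three of the matrices removes almost all of that freedom.

## 4. Discussion

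In one dimension, the list of Bartlett et al. (2013) has three entries, and up to equivalence its only free parameter is the Gamma shape. In dimension $d$, the number of free parameters is at least of order $d^3$, even among indecomposable families without transitive symmetry. For fixed shapes and $\rho$, all families in Theorem 8 have the same regret increments $\ln Z_n$, so these increments cannot tell them apart.

The special role of two outputs has a short explanation. Each output contributes the square root of a determinant, so two outputs contribute a polynomial that is affine in every weight. Averaging such a polynomial over independent rescalings of the weights involves only first moments. The same fact underlies the determinant-preserving random matrices of Dereziński, Liang and Mahoney (2020). Theorem 6 shows that, apart from private coefficients, weighted regression admits no other mechanism.

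We have not classified all higher-dimensional families, and we have no upper bound matching the order $d^3$. We also do not know whether agreement of SNML and CNML at one horizon implies agreement at all horizons outside the class of Theorem 6.

## Appendix

A homogeneous real polynomial is *stable* if it has no zero whose coordinates all have positive imaginary part. We use one external result (Brändén, 2007, Theorem 3.2; for this formulation see Brändén and Huh, 2020, Section 2).

**Exchange theorem.** *The set of exponents of a homogeneous stable polynomial with nonnegative coefficients is M-convex. That is, if $v,v'$ are exponents and $v_i>v_i'$, there is a $j$ with $v_j<v_j'$ such that both $v-e_i+e_j$ and $v'+e_i-e_j$ are exponents.*

### Proof of Lemma 3

The first two steps are an elementary argument in the spirit of Choquet and Deny (1960).

*Step 1: the vertices.* Let $\Delta$ be the convex hull of the vectors $v$ for which $t^{2v}$ occurs in $f^2$, and let $\mathcal V$ be its vertex set. By admissibility, $\lambda_n$ is finite on $\Delta$. For $v\in\mathcal V$, write the coefficient of $t^{2v}$ as $c_v^2$ with $c_v>0$.

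Choose $\omega\in\mathbb R^N$ such that $\langle\omega,\cdot\rangle$ is maximized over $\Delta$ only at $v$. The operator $K_n$ commutes with rescaling of the variables, so each function
$$
t\mapsto e^{-s\langle\omega,v\rangle}f(e^{s\omega_1}t_1,\dots,e^{s\omega_N}t_N),\qquad s\ge0,
$$
has eigenvalue $c$. These functions decrease to $c_vt^v$ as $s\to\infty$. Dominated convergence gives $\lambda_n(v)=c$.

*Step 2: nothing else survives.* We have $\ln\lambda_n(v)=\sum_j\psi_j(v_j)$, where $\psi_j$ is the cumulant generating function of $-\ln B_j$. Each $\psi_j$ is strictly convex, so $\lambda_n<c$ on $\Delta\setminus\mathcal V$.

Put $g=\sum_{v\in\mathcal V}c_vt^v$, so that $K_ng=cg$. The vertex terms cancel in $f^2-g^2$, and only monomials $t^{2u}$ with $u\in\Delta\setminus\mathcal V$ remain. Hence there is a finite sum over such $u$, with $\beta_u\ge0$, for which
$$
|f-g|\le|f^2-g^2|^{1/2}\le\sum_u\beta_ut^u .
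$$
For every $\ell\ge1$, positivity of $K_n$ gives
$$
|f-g|=c^{-\ell}\,|K_n^\ell(f-g)|\le\sum_u\beta_u\big(\lambda_n(u)/c\big)^\ell t^u .
$$
Letting $\ell\to\infty$ proves $f=g$.

*Step 3: a stable polynomial.* The expansion of $g^2$ has no cancellation, and it equals the polynomial $f^2$. Thus $v+v'\in\mathbb Z^N$ for all $v,v'\in\mathcal V$. Subtracting $2v'$ shows that $v-v'\in\mathbb Z^N$ as well.

Let $p_j=\min_{v\in\mathcal V}v_j$. Then $P=t^{-p}f$ is a homogeneous polynomial with nonnegative coefficients, and no variable divides it. The identity $\det L(z)=z^{2p}P(z)^2$ holds for complex $z$. If every $z_j$ has positive imaginary part, then $\operatorname{Im}(u^*L(z)u)>0$ for all nonzero $u\in\mathbb C^r$, so $L(z)$ is invertible. Therefore $P$ is stable.

*Step 4: multi-affinity.* Suppose that $v,v'\in\mathcal V$ and $v_i\ge v_i'+2$. The exchange theorem gives a $j$ with $v_j'\ge v_j+1$ such that $v-e_i+e_j$ and $v'+e_i-e_j$ lie in $\mathcal V$. By strict convexity,
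$$
\psi_i(v_i-1)+\psi_i(v_i'+1)<\psi_i(v_i)+\psi_i(v_i'),
$$
$$
\psi_j(v_j+1)+\psi_j(v_j'-1)\le\psi_j(v_j)+\psi_j(v_j').
$$
The product of the two new eigenvalues is therefore less than $c^2$, which contradicts Step 1. Hence $P$ is multi-affine. ∎

### Proof of Lemma 4

The degree of $f^2$ in $t_j$ is $\dim E_j>0$. Since $f$ is multi-affine, this degree is two. Choose an orthonormal basis in each block. The projection $G=VV^\top$ onto $\mathcal M$ then has $2\times2$ blocks $G_{ij}=V_iV_j^\top$.

By (3), $\det(\mathrm{Id}+sV_jL(t)^{-1}V_j^\top)$ is the square of an affine function of $s$. The symmetric matrix $V_jL(t)^{-1}V_j^\top$ thus has a double eigenvalue, so it is scalar for every positive $t$.

Since $V$ is an isometry, for small $\tau\in\mathbb R^N$ we have
$$
L(\mathbf 1-\tau)^{-1}=\sum_{\ell\ge0}\Big(\sum_i\tau_iV_i^\top V_i\Big)^\ell .
$$
Take distinct $i_1,\dots,i_\ell$ and extract the coefficient of $\tau_{i_1}\cdots\tau_{i_\ell}$ in $V_jL(\mathbf 1-\tau)^{-1}V_j^\top$. This shows that
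$$
\sum_{\sigma}G_{j\,i_{\sigma(1)}}G_{i_{\sigma(1)}i_{\sigma(2)}}\cdots G_{i_{\sigma(\ell)}\,j}\quad\text{is scalar}, \tag{11}
$$
where $\sigma$ runs over the permutations of $\{1,\dots,\ell\}$.

For $\ell=1$, (11) says that $G_{ij}^\top G_{ij}$ is scalar. So each nonzero $G_{ij}$ is a positive multiple of a rotation or of a reflection. Join distinct $i$ and $j$ by an edge when $G_{ij}\ne0$, and call the edge *odd* in the case of a reflection. We now argue along chordless cycles, as one does when recovering a matrix from its principal minors (Rising, Kulesza and Taskar, 2015).

For a chordless cycle $j,i_1,\dots,i_\ell$, only two terms of (11) are nonzero. They are the product $X$ of the blocks around the cycle and its transpose. If the cycle had an odd number of odd edges, $X$ would be a nonzero multiple of a reflection. Then $X+X^\top=2X$ would not be scalar. So every chordless cycle has an even number of odd edges.

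A chord splits a cycle into two shorter cycles and is counted in both. By induction on length, every cycle has an even number of odd edges.

Reversing the orientation of a block switches the type of every edge at that vertex. Choose orientations so that a spanning forest has no odd edges. The cycle property then shows that no edge is odd. The diagonal blocks $G_{jj}$ are scalar, so $G$ commutes with the simultaneous quarter turn of all blocks. Its range $\mathcal M$ is therefore a complex subspace. ∎

### Proof of Lemma 5

**(a)** The functions $(\eta_1,\dots,\eta_N,z)$ form a polynomial coordinate system with polynomial inverse. In particular, the $\eta_j$ are irreducible and pairwise non-proportional. The same holds for the $\eta_j'\circ\Phi$.

The polynomial $\prod_j\eta'_j\circ\Phi$ vanishes on $\partial\Omega$. This boundary contains a relatively open part of each hypersurface $\{\eta_j=0\}$, so each $\eta_j$ divides the product. Unique factorization gives $\eta'_{\sigma(j)}\circ\Phi=c_j\eta_j$ for a permutation $\sigma$, and positivity on $\Omega$ gives $c_j>0$. The function $\sum_j(a_j-a_{\sigma(j)})\ln\eta_j$ is then affine, which forces $a_{\sigma(j)}=a_j$.

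Let $\Lambda(s,z)$ be the $\mathbb R^r$-component of the linear part of $\Phi$. Comparing quadratic terms gives
$$
Q'_{\sigma(j)}(\Lambda(s,z))=c_jQ_j(z).
$$
Both $\sum_jQ_j'$ and $\sum_jc_jQ_j$ are positive definite. Hence $\Lambda(s,0)=0$, and $U=\Lambda(0,\cdot)$ is invertible.

**(b)** Symmetries and decompositions pass between $A$ and $A^*$, so it suffices to consider $\Psi$.

*Symmetries.* Those with $\sigma=\mathrm{id}$ form a subgroup of finite index. For such a symmetry, the rule $O_jV_jz=c_j^{-1/2}V_jUz$ defines an isometry $O_j$ of the range of $V_j$. The map $\bigoplus_j\sqrt{c_j}\,O_j$ preserves the range of $V$, and its eigenvalues on block $j$ have modulus $\sqrt{c_j}$.

The projection onto the blocks with $c_j=c_1$ is therefore a polynomial in this map, and it also preserves the range of $V$. By connectedness all $c_j$ are equal. The subgroup thus preserves the ratios $\eta_j/\eta_1$, whose joint level sets have codimension $N-1$. An orbit of the whole group is a finite union of orbits of the subgroup.

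*Indecomposability.* A decomposition would give $\mathbb R^{N+r}=\mathcal W_1\oplus\mathcal W_2$, with both summands nonzero, such that for all $e\in\mathcal W_1$ and $e'\in\mathcal W_2$,
$$
0=\partial_e\partial_{e'}\Psi=\sum_ja_j\Big(\frac{\partial_e\eta_j\,\partial_{e'}\eta_j}{\eta_j^2}-\frac{\partial_e\partial_{e'}\eta_j}{\eta_j}\Big).
$$
The numerators depend only on $z$. Letting one $\eta_j$ tend to zero shows that the polynomial $\partial_e\eta_j\,\partial_{e'}\eta_j$ vanishes identically. Each $\eta_j$ is consequently constant along $\mathcal W_1$ or along $\mathcal W_2$.

If $\eta_j$ is constant in a direction $(s,z)$, then $V_jz=0$ and $s_j=0$. Let $J$ be the set of $j$ for which $\eta_j$ is constant along $\mathcal W_2$. The map $(s,z)\mapsto Vz$ sends $\mathcal W_1$ into $E_J$ and $\mathcal W_2$ into $E_{J^c}$, so its range splits along $J$. By connectedness, $J$ is empty or everything. In either case some nonzero direction leaves all $\eta_j$ constant. That direction has $s=0$ and $Vz=0$, a contradiction. ∎

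### Proof of Theorem 8

*The family.* Put $H(\eta)=\sum_j\eta_jH_j$. For positive $\eta$,
$$
\int\tilde h(w)e^{-\langle\eta,w\rangle}dw=\pi^{-\rho}D(\eta)\prod_j\eta_j^{-a_j},
\qquad
\int_{\mathbb C^\rho}e^{-z^*H(\eta)z}dz=\frac{\pi^\rho}{D(\eta)}. \tag{12}
$$
So (10) integrates to one. It is an exponential family with statistic $\big((w_j+Q_j(y))_j,\,y\big)$ and natural parameter $(-\eta,\,2H(\eta)\xi)$, and
$$
A=\xi^*H(\eta)\xi-\sum_ja_j\ln\eta_j.
$$
The statistic has a Lebesgue density, and the first integral in (12) diverges if some $\eta_j\le0$. The family is therefore regular, of dimension $N+2\rho$.

Maximizing first over $\xi$ and then over $\eta$ gives
$$
A^*(s,z)=-\sum_ja_j\ln\big(s_j-Q_j(z)\big)+\text{const}.
$$
This has the form (8) with $V_j=H_j^{1/2}$. Every $V_j$ is injective, so the range of $V$ is connected. Lemma 5(b) gives indecomposability and the bound on orbits.

*Horizon independence.* The likelihood is maximized at the sample mean $\xi=\bar y$. With $\phi_n$ as in the proof of Lemma 2,
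$$
S_n=\phi_n(t)\prod_{i\le n}\tilde h(w_i),\qquad t_j=\sum_{i\le n}\big(w_{ij}+Q_j(y_i-\bar y)\big)>0 .
$$
A new outcome $(w,y)$ increases $t_j$ by $w_j+Q_j(z)$, where $z=\sqrt{n/(n+1)}\,(y-\bar y)$. This substitution has $dy=(1+1/n)^\rho\,dz$.

By (12), the image of the measure $\tilde h(w)\,dw\,dz$ under $(w,z)\mapsto(w_j+Q_j(z))_j$ has Laplace transform $\prod_j\eta_j^{-a_j}$. The image is therefore $\prod_js_j^{a_j-1}ds_j/\Gamma(a_j)$. Identity (7) with $g=1$ gives $Z_n=\gamma_n(1+1/n)^\rho$ for every $n\ge1$, and Lemma 1(a) applies.

*Inequivalent members.* Fix three positive definite matrices of determinant one:

- $H_1=\mathrm{Id}$;
- $H_2$, diagonal with distinct entries;
- $H_3$, real with no zero entry.

Let $H_4,\dots,H_N$ range over the positive definite Hermitian matrices of determinant one, subject to $\operatorname{Im}(H_4)_{12}>0$. These tuples form a manifold of dimension $(N-3)(\rho^2-1)$.

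Suppose two of them, $(H_j)$ and $(H_j')$, give equivalent families. Apply Lemma 5(a) to the conjugates. The shapes are distinct, so $\sigma=\mathrm{id}$, and $Q_j'\circ U=c_jQ_j$ for a real-linear map $U$ of $\mathbb C^\rho$. Taking real determinants gives $c_j^{2\rho}=(\det U)^2$ for all $j$. After rescaling $U$, we may take every $c_j$ to be one.

The equation for $j=1$ makes $U$ orthogonal, so $H'_jU=UH_j$ for all $j$. The equation for $j=2$ shows that $U$ acts on the $l$-th complex coordinate by some $U_l\in O(2)$. The equation for $j=3$ shows that all $U_l$ coincide. Thus $U$ is multiplication by a unit complex number, possibly composed with complex conjugation.

It follows that either $H_j'=H_j$ for all $j$, or $H'_j=\overline{H_j}$ for all $j$. The sign condition on $H_4$ excludes the second case.

Finally, $\rho=\lfloor d/3\rfloor$ gives $N=d/3+O(1)$, and hence $(N-3)(\rho^2-1)=d^3/27-O(d^2)$. ∎
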